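# A Lower Bound for Adaptive Linear Regression under Every Non-Log-Concave Product Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattimore (2023) exhibited one prior and one direction for which adaptive covariates inflate the normalised risk of every estimator by a factor of order $d\log(n/d)$. We determine which priors with independent, identically distributed coordinates of finite variance admit such a price. If the marginal law is log-concave, there is none. For every other marginal law and every direction, a design with bounded covariates forces risk of order at least $\min(d,n)$. This order is exact for discrete laws and for densities with finite entropy. If the law has both an atom and an absolutely continuous part, the exact order is $d\log(1+n/d)$.

## 1. Introduction

A vector $\theta\in\mathbb R^d$ is drawn from a known prior $\xi$. Covariates $(x_t)$ and responses $(y_t)$ are linked by
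$$\mathrm dy_t=\langle x_t,\theta\rangle\,\mathrm dt+\mathrm dB_t,\qquad 0\le t\le n,$$
where $B$ is a Brownian motion independent of $\theta$. A *design* is a known rule that chooses $x_t$ predictably from the earlier responses. The task is to estimate $\langle v,\theta\rangle$ for a unit vector $v$ fixed in advance.

**Performance measure** Let $D_t=\int_0^tx_sx_s^\top\mathrm ds$ and $J=\min\{z^\top D_nz:\langle v,z\rangle=1\}$. When $D_n$ is invertible, $J=1/\|v\|^2_{D_n^{-1}}$. The risk of an estimator $\mathcal E$ is
$$\mathfrak R_n(\mathcal E)=\mathbb E\big[J\,(\mathcal E-\langle v,\theta\rangle)^2\big].$$
Least squares has risk one under any deterministic design of full rank. Theorem 1 of Lattimore (2023) computes the optimal risk exactly in an adaptive instance where it can have order $d\log(n/d)$. In that instance $v=e_1$, the covariates are unbounded, and the prior is built for the purpose: $\theta_1\in\{0,1\}$ records whether all other coordinates vanish or all are Gaussian.

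We ask what happens when the prior and the direction are prescribed. For a law $\mu$ on $\mathbb R$, let $\xi=\mu^{\otimes d}$ and define the *price of adaptivity*
$$\mathfrak P(\mu,v,n)=\sup_{\text{designs with }\|x_t\|\le1}\ \inf_{\mathcal E}\ \mathfrak R_n(\mathcal E).$$
We show that log-concavity is the only way to keep this quantity from growing linearly with the dimension.

**A note on the set-up** We keep Lattimore's continuous time model. He normalises by $\lambda I+D_n$ instead of $D_n$. That only increases $J$, so our lower bounds hold for every $\lambda\ge0$.

With $S_t=\int_0^tx_s\,\mathrm dy_s$, the likelihood relative to Wiener measure is $p_\theta=\exp(\langle\theta,S_n\rangle-\frac12\|\theta\|_{D_n}^2)$. For any design the posterior is
$$\pi_t(\mathrm d\theta)\propto\exp\big(\langle\theta,S_t\rangle-\tfrac12\|\theta\|^2_{D_t}\big)\,\xi(\mathrm d\theta).\tag{1}$$
Within each phase our feedback rules are bounded smooth functions of $(S_t,D_t)$, so they have strong solutions. Playing $x$ for time $t$ is equivalent to playing $x/\rho$ for time $\rho^2t$. We therefore allow covariates of any norm, and say that a phase of duration $t$ with norms at most $\rho$ *costs* $\rho^2t$.

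**Motivation and related work** The general upper bound is due to Abbasi-Yadkori et al. (2011). Khamaru et al. (2021) prove a minimax lower bound of order $d\log(n/d^3)$ in discrete time, using a two-component prior like the one above. Lin et al. (2023) study how the price depends on the number of adaptive coordinates. Hu and Simchi-Levi (2026) settle the discrete time kernel problem, in the worst case over kernels, for intervals centred at the ridge estimator. Chen et al. (2026) prove lower bounds for unregularised self-normalised martingales. These results concern a worst-case parameter or a particular statistic. They leave open whether a statistician who knows that the coordinates are independent Student or spike-and-slab variables must pay anything.

Several ideas below are borrowed. Choosing covariates so that two hypotheses predict the same drift is Lattimore's device. The process (1) is a form of stochastic localisation (Eldan, 2013), and Eldan et al. (2022) also steer such a process to freeze a chosen quantity. Elder (2016) used codes to create bimodal posteriors in adaptive data analysis. Our clustering step is an overlap gap argument in the sense of Gamarnik and Zadik (2017). Lemma 3 uses the classical Gaussian representation of Curie–Weiss measures (Ellis and Newman, 1978).

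**Notation** We write $\|z\|_A^2=z^\top Az$, and $A_{VV}$ for a principal submatrix. Point masses count as log-concave. A law is *mixed* if it has an atom and a nonzero absolutely continuous part. Positive constants $c,C$ may change between occurrences, and depend only on $\mu$ unless stated otherwise.

## 2. Construction

Under a product prior there are no two macroscopically different hypotheses to begin with, so the design has to create them. It proceeds as follows.

1. It observes small blocks of coordinates, and keeps those on which some affine function has become almost a random sign.
2. It measures a random projection of these signs. The posterior splits into well separated clusters.
3. It observes the signs until one cluster has posterior probability exactly $1/2$.
4. If $\mu$ is mixed, it drives two parts of the posterior further apart while holding their odds fixed.
5. It transfers the resulting uncertainty to $\langle v,\theta\rangle$.

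**Theorem 1** *Let $\mu$ have finite variance. There are constants $c,C>0$, depending only on $\mu$, such that the following hold for all $d,n\ge C$ and every unit vector $v\in\mathbb R^d$.*

*(a) If $\mu$ is log-concave, then $\mathfrak P(\mu,v,n)\le1$.*

*(b) If $\mu$ is not log-concave, then*
$$c\min(d,n)\le\mathfrak P(\mu,v,n)\le Cd\log(1+n/d).$$

*(c) If $\mu$ is discrete with finite entropy, or has a density with finite differential entropy, then $\mathfrak P(\mu,v,n)\le C\min(d,n)$.*

*(d) If $\mu$ is mixed, then $\mathfrak P(\mu,v,n)\ge cd\log(1+n/d)$.*

The lower bounds in (b) and (d) are the contribution. The upper bounds follow from standard tools. Unlike Lattimore's theorem, ours gives orders of magnitude and not an exact value.

The proof uses three lemmas, which are proved in the appendices. The first extends Lattimore's calculation to general pairs of priors.

**Lemma 2** *Let $\pi^0,\pi^1$ be compactly supported priors, with posterior means $m^0_t,m^1_t$, and let $\delta_t=m_t^1-m_t^0$. Suppose a bounded design satisfies $\langle x_t,\delta_t\rangle=0$ for all $t\le n$.*

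*(a) The two marginal likelihoods coincide, so the data have the same law under both priors.*

*(b) Let $H=I+D_n$, and let $\mathcal I_i$ be the mutual information between parameter and data under $\pi^i$. Under the common law of the data,*
$$\mathbb E\|\delta_n\|_H^2\cdot\mathbb E\log\det H\ \ge\ 4(\mathcal I_1-\mathcal I_0)^2 .$$

In particular, if $\pi^0,\pi^1$ are obtained by conditioning one prior on disjoint events, then the posterior odds of those events never change. The second lemma is where the failure of log-concavity is used.

**Lemma 3** *Suppose $\mu$ is not log-concave and let $\varepsilon>0$. There are an integer $k$, a positive definite $G\in\mathbb R^{k\times k}$, a nonempty open set $O\subset\mathbb R^k$ and an affine map $\psi:\mathbb R^k\to\mathbb R$ with the following property. For every $S\in O$, under the law proportional to $\exp(\langle\theta,S\rangle-\frac12\|\theta\|_G^2)\mu^{\otimes k}(\mathrm d\theta)$,*
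$$\mathbb E(|\psi|-1)^2<\varepsilon^2,\qquad 1/3<\mathbb P(\psi>0)<2/3 .$$
*If $\mu$ is mixed, one can also arrange that $\mathbb P(\psi\notin\{-1\}\cup R)<\varepsilon^2$. Here $R\subset(0,\infty)$ is a Borel set on which the law of $\psi$ under $\mu^{\otimes k}$ has a bounded density.*

The third lemma lets us choose the direction after seeing the data. Say that a design on $[0,n_0]$ has *spread* $(L,K)$ if there is a data-dependent vector $w$ with $ww^\top\preceq D_{n_0}$ such that
$$\mathbb P\big(L\le\langle w,\theta'-\theta''\rangle^2\le KL\big)\ge1/K,$$
where $\theta',\theta''$ are conditionally independent draws from $\pi_{n_0}$.

**Lemma 4** *Suppose $\mu$ is not a point mass. Consider a design on $[0,n_0]$ with $\|x_t\|\le 1$ and spread $(L,K)$, whose covariates vanish on a fixed set $A$ of coordinates with $\sum_{i\in A}v_i^2\ge1/2$. It can be extended, at additional cost $2n_0+CL$, so that every estimator has risk at least $cL$. Here $c,C$ depend only on $\mu$ and $K$.*

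**Examples** For $d,n\ge C$ and every direction, Theorem 1 gives the following.

| Marginal law | Price of adaptivity |
|---|---|
| Gaussian, Laplace, uniform | at most $1$ |
| Uniform on $\{\pm1\}$; Student with more than two degrees of freedom | $\Theta(\min(d,n))$ |
| $(1-p)\delta_0+p\,\mathcal N(0,1)$ with $0<p<1$ | $\Theta(d\log(1+n/d))$ |

So adding an arbitrarily small atom to a Gaussian marginal restores the full order of the self-normalised bound.

## 3. Proof of Theorem 1: lower bounds

Fix a sufficiently small absolute constant $\alpha\le1/800$, put $\varepsilon=\alpha^2$, and apply Lemma 3. Let $q\le d/2$ be a large integer, chosen in Step 5. Steps 1 to 4 use only the $q$ coordinates with the smallest $|v_i|$, so the remaining ones can serve as $A$ in Lemma 4. If a step fails, the design plays zero in the later steps and we set $w=0$.

**Step 1: Creating signs** Form $\lfloor q/k\rfloor$ disjoint blocks of size $k$. On each, play a deterministic design with Gram matrix $G$. The total cost is at most $Cq$.

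The statistic $S$ of a block has the law of $G\theta+G^{1/2}Z$ with $Z$ standard Gaussian. It therefore falls in $O$ with some probability $\rho>0$, independently across blocks. For large $q$, with probability at least $1/2$ this happens in at least $m=\lfloor\rho q/(2k)\rfloor$ blocks. Keep the first $m$ of them and condition on the data so far.

Let $\psi\in\mathbb R^m$ collect the values of the affine map on these blocks. Put $\sigma_j=1$ if $\psi_j>0$ and $\sigma_j=-1$ otherwise. By (1) the $\psi_j$ are independent, and
$$\mathbb E\|\psi-\sigma\|^2\le\varepsilon^2m,\qquad\operatorname{Cov}(\psi)\preceq4I,\qquad\max_s\mathbb P(\sigma=s)\le(2/3)^m .$$

We now treat $\psi$ as the parameter. A covariate $x\in\mathbb R^m$ is implemented by $\sum_jx_j\nabla\psi_j$, which has norm at most $C\|x\|$, after subtracting a known drift. Let $\Gamma$ denote the Gram matrix accumulated in these coordinates. If $ww^\top\preceq\Gamma$, then the vector implementing $w$ satisfies the matrix inequality in the definition of spread.

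**Step 2: Splitting the posterior** Let $p=\lceil\alpha m\rceil$. For a uniformly random orthogonal projection $\Pi$ of rank $p$ and a fixed $z$,
$$\mathbb P\big(\|\Pi z\|^2<\alpha\|z\|^2/2\big)\le e^{-p/12}$$
(Dasgupta and Gupta, 2003, Lemma 2.2). There are $\exp(O(\varepsilon\log(1/\varepsilon))m)$ vectors in $\{0,\pm2\}^m$ with at most $100\varepsilon m$ nonzero entries. Since $\varepsilon=\alpha^2$, a union bound lets us fix $\Pi$ with $\|\Pi z\|^2\ge\alpha\|z\|^2/2$ for all of them.

At cost $Cm$, observe
$$Y=\Pi\psi+\varepsilon Z,\qquad Y'=\sqrt\alpha\,\psi+Z',$$
where $Z$ and $Z'$ are standard Gaussian in the range of $\Pi$ and in $\mathbb R^m$. From now on $\Gamma\succeq\alpha I$. Define
$$\mathcal C=\{s\in\{\pm1\}^m:\|\Pi s-Y\|\le20\varepsilon\sqrt m\}.$$
As $\mathbb E\|\Pi\sigma-Y\|^2\le2\varepsilon^2m$, we have $\mathbb P(\sigma\notin\mathcal C)\le1/200$.

Any $s,s'\in\mathcal C$ satisfy $\|\Pi(s-s')\|^2\le1600\varepsilon^2m\le2\alpha\varepsilon m$. By the choice of $\Pi$, their Hamming distance cannot lie in $(\varepsilon m,100\varepsilon m]$. Being within distance $\varepsilon m$ is therefore an equivalence relation on $\mathcal C$. Call its classes *clusters*. The *weight* of a cluster is the posterior probability that it contains $\sigma$.

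At this point all weights are usually small. The Gaussian channel bound gives
$$\mathcal I(\sigma;Y,Y')\le2\alpha m+\frac p2\log(1+4/\varepsilon^2).$$
A cluster lies in a Hamming ball of radius $\varepsilon m$, and before this step any such ball had probability at most $e^{-m/3}$. By Fano's inequality, for small $\alpha$ and large $m$,
$$\mathbb E[\text{largest weight}]\le\frac{\mathcal I(\sigma;Y,Y')+\log2}{m/3}\le\frac1{200}.\tag{2}$$

**Step 3: Stopping half way** Play $e_1,\dots,e_m$ in turn, each for time $\varepsilon^{-2}$. Stop at the first time $\tau$ when some cluster has weight at least $1/2$, or at the end if there is no such time. The cost is at most $Cm$.

Consider running this phase to the end. The signs of the observations estimate $\sigma$ with expected Hamming error at most $2\varepsilon^2m$, so the error exceeds $\varepsilon m$ with probability at most $2\varepsilon$. All points of $\mathcal C$ within distance $\varepsilon m$ of the estimate belong to one cluster. Hence the largest weight at the end has expectation at least $1-1/200-2\varepsilon\ge0.99$. The weights are continuous in time. Together with (2) and Markov's inequality, this shows that with probability at least $0.97$ some cluster $\mathcal K$ has weight exactly $1/2$ at time $\tau$.

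Call $\psi$ *good* if $\sigma\in\mathcal C$ and $\|\psi-\sigma\|\le20\varepsilon\sqrt m$. In the mixed case, require also that at most $\varepsilon m$ coordinates lie outside $\{-1\}\cup R$. The probability of not being good is at most $1/200+1/400+\varepsilon\le1/100$. So with probability at least $0.9$, the cluster $\mathcal K$ exists and $\pi_\tau(\text{good})\ge3/4$. Assume this from now on.

Fix $s^\star\in\mathcal K$. With posterior probability at least $1/4$, $\psi$ is good and $\sigma$ is within distance $\varepsilon m$ of $s^\star$. With posterior probability at least $1/4$, $\psi$ is good and the distance exceeds $100\varepsilon m$. Split the coordinates into two sets according to the sign of $s^\star$. For one of these sets, call it $U$, with posterior probability at least $1/8$, $\psi$ is good and there are more than $50\varepsilon m$ disagreements in $U$.

Let $N=|\{j\in U:\sigma_j=1\}|$. Because $s^\star$ is constant on $U$, we obtain a number $N_0$ and events $E_0,E_1$, on which $\psi$ is good, such that
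$$\pi_\tau(E_i)\ge1/8,\qquad N\le N_0\text{ on }E_0,\qquad N\ge N_0+49\varepsilon m\text{ on }E_1.\tag{3}$$
Put $u=\mathbf 1_U/\sqrt m$. For all $\psi^0\in E_0$ and $\psi^1\in E_1$,
$$\langle u,\psi^1-\psi^0\rangle\ge(98-40)\varepsilon\sqrt m\ge\varepsilon\sqrt m,\qquad\|\psi^i\|\le2\sqrt m.\tag{4}$$
Including Step 1, we reach this situation with probability at least $0.45$. Taking $w=\sqrt\alpha\,u$ shows that
$$\text{the design so far has spread }(cq,C)\text{ and cost at most }Cq.\tag{5}$$

**Step 4: The logarithm for mixed laws** Suppose $\mu$ is mixed. We now use only the coordinates in $U$, and write $\psi$ for $\psi_U$. Let $\pi^i$ be its law under $\pi_\tau(\cdot\mid E_i)$. Let $\nu$ be its law under $\xi$, with the selected blocks held fixed. Then $\nu$ is a product measure whose marginals have bounded density on $R$.

By Fact 5(b), applied to the $q$ coordinates in use, $\mathbb E\,\mathrm{KL}(\pi_\tau\|\xi)\le Cm$. By (3) and data processing,
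$$\mathrm{KL}(\pi^1\|\nu)\le8\big(\mathrm{KL}(\pi_\tau\|\xi)+\log2\big).$$
So with overall probability at least $0.4$, the previous steps succeed and $\mathrm{KL}(\pi^1\|\nu)\le Cm$. Condition on such data.

Let $T$ exceed a large constant. Let $b_t$ run through the vectors $e_j$, $j\in U$, spending time $T$ on each. With $\delta_t$ as in Lemma 2, play
$$x_t=b_t-\frac{\langle b_t,\delta_t\rangle}{\langle u,\delta_t\rangle}\,u .$$
By (4) the denominator is at least $\varepsilon\sqrt m$, and $\|x_t\|\le1+4/\varepsilon$. The cost is at most $CmT$, and $\langle x_t,\delta_t\rangle=0$.

Let $H=I+\int x_tx_t^\top\mathrm dt$ and $\hat\psi=H^{-1}\int x_t\,\mathrm dy_t$, with integrals over this phase only. Write $\mathbb E_*$ for expectation under the common law of the data in Lemma 2. Given the data, draw $\psi^0,\psi^1$ independently from the two final posteriors. Since $\operatorname{tr}H\le CmT$, for large $T$ we have $\log\det H\le2m\log T$. Fact 5(a) then gives
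$$\mathbb E_*\|\psi^i-\hat\psi\|_H^2\le5m\log T,\qquad\mathbb E_*\|\psi^i-\hat\psi\|_H^4\le C(m\log T)^2.\tag{6}$$
Moreover, for every $V\subset U$,
$$(|V|-1)\log T\le\log\det H_{VV}\le|V|\log T+Cm.\tag{7}$$
The upper bound follows from $\log z\le\log T+z/T$. For the lower bound, note that $H\succeq I$, and that $\|z\|_H^2\ge T\|z\|^2$ whenever $\langle u,z\rangle=0$.

*Information under $\pi^0$.* By (3), at most $N_0+\varepsilon m$ coordinates differ from $-1$. Mutual information is at most the expected divergence from any fixed law of the data. Use the law generated by choosing $V\subset U$ uniformly, setting the coordinates outside $V$ to $-1$, and drawing those in $V$ from $\mathcal N(-1,1)$. Fact 5(b) on $\mathbb R^V$, with (4) and (7), gives
$$2\mathcal I_0\le(N_0+\varepsilon m)\log T+Cm.\tag{8}$$

*Information under $\pi^1$.* This law is carried by the set $F$ of vectors with at least $\ell=\lceil N_0+48\varepsilon m\rceil$ coordinates in $R$. Let $g(\psi)=\varepsilon\|\psi-\hat\psi\|_H^2/2$. Cover $F$ by the sets where all coordinates in $V$ lie in $R$, with $|V|=\ell$, and integrate over those coordinates first. By (7),
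$$\int_Fe^{-g}\,\mathrm d\nu\le\sum_{|V|=\ell}C^{\ell}(\det H_{VV})^{-1/2}\le e^{Cm}\,T^{-(\ell-1)/2}.$$
Every law $\pi$ carried by $F$ satisfies $\mathrm{KL}(\pi\|\nu)\ge-\int g\,\mathrm d\pi-\log\int_Fe^{-g}\mathrm d\nu$. Apply this to the final posterior under $\pi^1$, whose expected divergence from $\nu$ is $\mathcal I_1+\mathrm{KL}(\pi^1\|\nu)$. Using (6),
$$2\mathcal I_1\ge(\ell-1-5\varepsilon m)\log T-Cm.\tag{9}$$

*Spread.* For large $m$ and $T$, (8) and (9) give $2(\mathcal I_1-\mathcal I_0)\ge\varepsilon m\log T$. By Lemma 2(b), the final difference of means $\delta$ satisfies
$$\mathbb E_*\|\delta\|_H^2\ge\tfrac12\varepsilon^2m\log T .$$
Put $w=\sqrt\alpha\,H\delta/\|\delta\|_H$ and $X=\langle w,\psi^1-\psi^0\rangle^2$. Then $ww^\top\preceq\alpha H\preceq\Gamma$, after padding with zeros outside $U$. Jensen's inequality gives $\mathbb E_*X\ge cm\log T$, and (6) gives $\mathbb E_*X^2\le C(m\log T)^2$.

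Let $r$ be the conditional probability, given the data, that $cm\log T\le X\le Cm\log T$. For suitable constants, the Paley–Zygmund and Markov inequalities give $\mathbb E_*r\ge c$.

It remains to return to the full model, whose final posterior we denote by $\pi$. By Lemma 2(a) and (3), $\pi(E_1)\ge\pi(E_0)/8$. Two draws from $\pi$ therefore have $\langle w,\psi'-\psi''\rangle^2$ in the stated range with probability at least
$$\mathbb E[\pi(E_0)\pi(E_1)r]\ge\tfrac18\big(\mathbb E[\pi(E_0)r]\big)^2=\tfrac18\big(\pi_\tau(E_0)\,\mathbb E_*r\big)^2\ge c .$$
Consequently,
$$\text{the design has spread }(cq\log T,C)\text{ and cost at most }CqT.\tag{10}$$

**Step 5: Conclusion** For (b), take $q=\lfloor\min(d/2,n/C_1)\rfloor$ with $C_1$ large. Lemma 4 and (5) give a design of cost at most $n$ under which every estimator has risk at least $c\min(d,n)$.

For (d), note that a mixed law is not log-concave. If $n/d$ is below a large constant, the claim follows from (b). Otherwise take $q=\lfloor d/2\rfloor$ and $T=n/(C_2d)$ with $C_2$ large, and combine Lemma 4 with (10). ■

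## 4. Proof of Theorem 1: upper bounds

Fix a design with $\|x_t\|\le1$.

**Log-concave laws** The case of a point mass is trivial. The inequality of Brascamp and Lieb (1976) implies that a density equal to $e^{-\|\theta\|_A^2/2}$ times a log-concave function, with $A$ positive definite, has covariance at most $A^{-1}$. Apply it to (1) reweighted by $e^{-\eta\|\theta\|^2/2}$ and let $\eta\downarrow0$. This gives $J\operatorname{Var}_{\pi_n}\langle v,\theta\rangle\le1$, which proves (a).

**General laws** Since $J\le v^\top D_nv\le n$, the prior mean has risk at most $n\operatorname{Var}(\mu)$. By Cauchy–Schwarz and Fact 5(a), the ridge estimator has risk at most $2\mathbb E\|\theta\|^2+2d\log(1+n/d)+4$. Using the first bound for $n\le d$ and the second for $n>d$ completes (b). For (c), it remains to prove a bound of $Cd$.

**Densities** Let $\gamma=\mathcal N(0,1)$. The assumptions give $\mathrm{KL}(\mu\|\gamma)<\infty$. With $H$ and $\hat\theta$ as in Fact 5, let $W=\langle v,\hat\theta-\theta\rangle/\|v\|_{H^{-1}}$. Under the prior $\gamma^{\otimes d}$, $W$ is standard Gaussian by (1). The Donsker–Varadhan inequality shows that under $\xi$,
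$$\mathfrak R_n(\langle v,\hat\theta\rangle)\le\mathbb EW^2\le4d\,\mathrm{KL}(\mu\|\gamma)+2\log2 .$$

**Discrete laws** Let $\theta'$ be a posterior draw and $\bar p=\sum_\theta\xi(\theta)p_\theta$. The joint density of $(\theta,\theta',y)$ satisfies
$$\frac{\xi(\theta)p_\theta\,\xi(\theta')p_{\theta'}}{\bar p}\le\sqrt{\xi(\theta)p_\theta\,\xi(\theta')p_{\theta'}}=\sqrt{\xi(\theta)\xi(\theta')}\;p_{(\theta+\theta')/2}\;e^{-\|\theta-\theta'\|_{D_n}^2/8}.$$
Hence $\mathbb E\big[\sqrt{\xi(\theta)\xi(\theta')}\,e^{\|\theta-\theta'\|^2_{D_n}/8}\big]\le1$. By Jensen's inequality, $\mathbb E\|\theta-\theta'\|_{D_n}^2\le8d\operatorname{Ent}(\mu)$, where $\operatorname{Ent}$ is Shannon entropy. The posterior mean has risk $\frac12\mathbb E[J\langle v,\theta-\theta'\rangle^2]\le4d\operatorname{Ent}(\mu)$. ■

## 5. Discussion

**The two factors** The factors in $d\log(n/d)$ have different sources. Any failure of log-concavity produces the factor $d$. In our construction the logarithm comes from two parts of the posterior that have different dimensions, and so absorb information at different rates.

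**Remaining laws** For singular continuous laws, and more generally for those covered by none of (a), (c) and (d), we have only the two bounds in (b). They differ by a logarithmic factor. We do not know the exact order for the Cantor distribution, and we have not tried to quantify how the constants depend on $\mu$.

**Discrete time** Appendix E transfers the lower bounds to discrete time for every $\lambda>0$, with $n$ bounding $\sum_t\|x_t\|^2$. That argument does not control the number of rounds.

## Appendix A. Technical facts

**Fact 5** *For a bounded design, let $H=I+D_n$ and $\hat\theta=H^{-1}S_n$. For every $\theta$:*

*(a) $\mathbb P_\theta\big(\|\hat\theta-\theta\|_H^2>2\|\theta\|^2+2\log\det H+4s\big)\le e^{-s}$ for all $s\ge0$.*

*(b) If $p^\gamma$ is the marginal likelihood under the standard Gaussian prior, then $2\log(p_\theta/p^\gamma)\le\|\theta\|^2+\log\det H$. Hence under any prior the mutual information is at most $\frac12\mathbb E[\|\theta\|^2+\log\det H]$.*

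**Proof** Part (a) is the argument of Abbasi-Yadkori et al. (2011). With $M=\int_0^nx_t\,\mathrm dB_t$, mixing the exponential martingales over a standard Gaussian gives $\mathbb E\exp(\frac12\|M\|^2_{H^{-1}}-\frac12\log\det H)\le1$. Now use Markov's inequality and $\hat\theta-\theta=H^{-1}(M-\theta)$.

For (b), a Gaussian integral gives $p^\gamma=(\det H)^{-1/2}\max_zp_ze^{-\|z\|^2/2}$. ■

## Appendix B. Proof of Lemma 2

Let $Z^i_t$ be the marginal likelihood and $C_t^i$ the posterior covariance under $\pi^i$. Itô's formula gives
$$\mathrm dZ_t^i=Z^i_t\langle x_t,m_t^i\rangle\,\mathrm dy_t,\qquad\mathrm dm_t^i=C_t^ix_t\big(\mathrm dy_t-\langle x_t,m_t^i\rangle\,\mathrm dt\big).$$
Since $\langle x_t,m_t^0\rangle=\langle x_t,m_t^1\rangle$ and $Z_0^i=1$, we have $Z^0=Z^1$. This proves (a).

Under the common law, $\mathrm dW_t=\mathrm dy_t-\langle x_t,m_t^i\rangle\mathrm dt$ defines a Brownian motion, and $\mathrm d\delta_t=\Delta_tx_t\,\mathrm dW_t$ with $\Delta_t=C_t^1-C_t^0$. Put $H_t=I+D_t$. In Itô's formula for $\|\delta_t\|^2_{H_t}$ the term $\langle x_t,\delta_t\rangle^2\mathrm dt$ vanishes. All integrands are bounded, so
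$$\mathbb E\|\delta_n\|_H^2=\|\delta_0\|^2+\mathbb E\int_0^n\|\Delta_tx_t\|_{H_t}^2\,\mathrm dt .$$
Taking the expectation of $\log(p_\theta/Z_n^i)$ gives $2\mathcal I_i=\mathbb E\int_0^nx_t^\top C^i_tx_t\,\mathrm dt$, the identity of Kadota et al. (1971). Therefore
$$2|\mathcal I_1-\mathcal I_0|\le\mathbb E\int_0^n\|x_t\|_{H_t^{-1}}\|\Delta_tx_t\|_{H_t}\,\mathrm dt .$$
Part (b) follows from Cauchy–Schwarz and $\int_0^n\|x_t\|^2_{H_t^{-1}}\mathrm dt=\log\det H$. ■

## Appendix C. Proof of Lemma 3

The required inequalities are strict, and the quantities in them are continuous in $S$ because $G$ is positive definite. So it suffices to find one suitable $S$.

**Step 1: A function with exactly two maximisers** For $h>0$ let
$$\Lambda(s)=\log\int e^{sz-hz^2/2}\mu(\mathrm dz),\qquad\mu_s(\mathrm dz)=e^{sz-hz^2/2-\Lambda(s)}\mu(\mathrm dz).$$
The function $\Lambda$ is smooth and strictly convex, and $\Lambda(s)\le s^2/(2h)$. The density of $\mu*\mathcal N(0,1/h)$ at $y$ is proportional to $\exp(\Lambda(hy)-hy^2/2)$. Weak limits of log-concave laws are log-concave, so this density fails to be log-concave for some $h$. Fix such an $h$ and a point $s_0$ with $\Lambda''(s_0)>1/h$.

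For $a\in(1/h,\Lambda''(s_0))$ and $b\in\mathbb R$, put
$$F_{a,b}(s)=\Lambda(s)-as^2/2+bs .$$
This tends to $-\infty$ quadratically, and $s_0$ is never a maximiser because $F_{a,b}''(s_0)>0$. Consider the set of $b$ for which some maximiser exceeds $s_0$, and the set for which some maximiser is below $s_0$. They are closed and nonempty, and they cover $\mathbb R$. So for each $a$ some $b$ belongs to both.

The function $(a,b)\mapsto\max_sF_{a,b}(s)$ is convex, and each maximiser $s$ gives a subgradient $(-s^2/2,s)$. Three maximisers give a subdifferential with nonempty interior. Subdifferentials at distinct points have disjoint interiors, so this happens for only countably many $(a,b)$. We can therefore fix $(a,b)$ with exactly two maximisers $s_-<s_0<s_+$.

**Step 2: Coexistence** Let $G=hI-\mathbf 1\mathbf 1^\top/(ak)$, which is positive definite since $a>1/h$. Take $S=(b'/a)\mathbf 1$, and let $\bar\theta$ be the average of the $k$ coordinates. As functions of $\theta$,
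$$\int e^{k(s\bar\theta-as^2/2+b's)}\,\mathrm ds\ \propto\ e^{k\bar\theta^2/(2a)+kb'\bar\theta/a}.$$
So the law in the lemma is obtained by drawing $s$ with density proportional to $e^{kF_{a,b'}(s)}$, and then drawing the coordinates independently from $\mu_s$.

The probability that $s>s_0$ increases continuously from $0$ to $1$ with $b'$. Choose $b'=b_k$ to make it $1/2$. For fixed $b'>b$ all maximisers of $F_{a,b'}$ are at least $s_+$, and for $b'<b$ they are at most $s_-$. Laplace's method therefore gives $b_k\to b$.

Now $F_{a,b_k}\to F_{a,b}$ locally uniformly, with a common upper bound $C-cs^2$. Thus $s$ converges in law to the uniform distribution on $\{s_-,s_+\}$, and $\limsup_k\mathbb Ee^{As^2}<\infty$ for every fixed $A$. Since $\Lambda$ lies between an affine function and $s^2/(2h)$,
$$\int(e^z+e^{-z})\,\mu_s(\mathrm dz)\le e^{C(1+s^2)}.$$
It follows that $\mathbb E\bar\theta^4$ stays bounded and $\mathbb E(\bar\theta-\Lambda'(s))^2=\mathbb E\Lambda''(s)/k\to0$.

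Let $\psi^{(k)}$ be the affine function of $\bar\theta$ that maps $\Lambda'(s_\pm)$ to $\pm1$. It converges in law to a uniform sign and has bounded fourth moment. Taking $k$ large proves the first claim.

**Step 3: Mixed laws** Let $z_0$ be an atom. Let $R_0$ be a Borel set of positive mass on which $\mu$ has a bounded density. By the differentiation theorem for measures, there is $z_1\ne z_0$ at which $\mu|_{R_0}$ has a positive finite symmetric derivative and $\mu|_{R_0^c}$ has derivative zero. Define probability measures
$$\nu_{i,r}(\mathrm dz)\propto e^{-(z-z_i)^2/(2r^2)}\mu(\mathrm dz).$$
As $r\to0$,
$$\nu_{0,r}(\{z_0\})\to1,\qquad\nu_{1,r}(R_0)\to1,\qquad\int(z-z_i)^2\,\nu_{i,r}(\mathrm dz)\to0 .$$
The first limit is dominated convergence. The second holds because the Gaussian kernel is a mixture of indicators of centred intervals. The third holds because $z_i$ is in the support of $\mu$.

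Add one coordinate $z\sim\mu$ to the block of Step 2, and reweight the joint law by
$$\exp\Big(-\frac{(z-\zeta(\psi^{(k)}))^2}{2r^2}-\frac{(\psi^{(k)}-\beta)^2}2\Big),$$
where $\zeta$ is affine with $\zeta(-1)=z_0$ and $\zeta(1)=z_1$. The new law again has the form in the lemma, with a positive definite matrix of size $k+1$.

The unnormalised density of its $z$-marginal with respect to $\mu$ is at most one and converges pointwise as $k\to\infty$. The limit law is a mixture of $\nu_{0,r}$ and $\nu_{1,r}$, and we choose $\beta$ to make the weights equal. By dominated convergence, the expectations of all $\mu$-integrable functions of $z$ converge.

Let $\psi=\zeta^{-1}(z)$ and $R=\zeta^{-1}(R_0)\cap(0,\infty)$. Taking $r$ small and then $k$ large gives all three inequalities. ■

## Appendix D. Proof of Lemma 4

Constants here depend on $\mu$ and $K$. Put $f=\langle w,\theta\rangle/\sqrt L$ and $g=\langle v,\theta\rangle$, and use primes for the two posterior draws. The condition $ww^\top\preceq D_{n_0}$ implies that $\|w\|^2\le n_0$ and that $w$ vanishes on $A$.

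**Step 1: Two separated squares** By (1), the coordinates in $A$ keep their prior law and are independent of the data and of the other coordinates. So $Q=\sum_{i\in A}v_i(\theta_i'-\theta_i'')$ is symmetric, and independent of the pair $(f'-f'',\,g'-g''-Q)$. Khintchine's inequality and convexity of the Euclidean norm give
$$\mathbb E|Q|\ge c\Big(\sum_{i\in A}v_i^2\big(\mathbb E|\theta_i'-\theta_i''|\big)^2\Big)^{1/2}\ge c .$$
Also $\mathbb EQ^2\le C$, so $\mathbb P(|Q|\ge c)\ge c$ by Paley–Zygmund. By symmetry, $|g'-g''|\ge c$ with conditional probability at least $c$, given that pair. Furthermore $\mathbb E(g'-g'')^2\le C$. Combined with the spread assumption, this gives constants $0<c_1<C_1$ such that
$$\mathbb P\big(|f'-f''|\in[c_1,C_1]\text{ and }|g'-g''|\in[c_1,C_1]\big)\ge c .$$
With probability at least $c/2$, the conditional probability of this event given the data is at least $c/2$. Fix such data. For other data the design plays zero.

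Tile the $(f,g)$-plane by squares of side $c_1/3$, with posterior masses $p_j$. Call two squares compatible if they contain points whose two coordinate differences both have magnitude in $[c_1,C_1]$. Each square has at most $C$ compatible partners, and the sum of $p_ip_j$ over compatible pairs is at least $c/2$. Since $p_ip_j\le\min(p_i,p_j)(p_i+p_j)$, some compatible pair has both masses at least $c$.

Let $E_0,E_1$ be the events that $(f,g)$ lies in these squares. Between any point of one square and any point of the other, each coordinate difference has a fixed sign and magnitude in $[c_1/3,C_1+c_1]$.

**Step 2: Balancing** For one unit of time play
$$x_t=w-a_tv,\qquad a_t=\sqrt L\;\frac{\mathbb E_{\pi_t}[f\mid E_1]-\mathbb E_{\pi_t}[f\mid E_0]}{\mathbb E_{\pi_t}[g\mid E_1]-\mathbb E_{\pi_t}[g\mid E_0]} .$$
Then $cL\le a_t^2\le CL$, so the cost is at most $2n_0+CL$. The new data depend on $\theta$ only through $(f,g)$. By Lemma 2(a), applied in that plane, the odds of $E_0$ against $E_1$ stay fixed. The final posterior $\pi$ therefore satisfies
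$$\operatorname{Var}_\pi(g)\ge\frac{\pi(E_0)\pi(E_1)}{\pi(E_0)+\pi(E_1)}\cdot\frac{c_1^2}9\ge c\,\pi(E_0).$$
Given the data up to $n_0$, the expectation of $\pi(E_0)$ is $\pi_{n_0}(E_0)\ge c$.

Finally, let $D$ be the final Gram matrix. For every $z$ with $\langle v,z\rangle=1$,
$$\|z\|_D^2\ge\langle w,z\rangle^2+\int_{n_0}^{n_0+1}(\langle w,z\rangle-a_t)^2\,\mathrm dt\ge\frac12\int_{n_0}^{n_0+1}a_t^2\,\mathrm dt\ge cL .$$
So $J\ge cL$ on the data fixed above. The optimal risk equals $\mathbb E[J\operatorname{Var}_\pi(g)]$, which is therefore at least $cL$. ■

## Appendix E. Discrete time

Fix $\lambda>0$, define $J$ using $\lambda I+D_n$, and take any design with $\|x_t\|\le1$. Under Wiener measure $\mathbb W$, its optimal risk is
$$\mathbb E_{\mathbb W}\left[J\,\frac{\iint\langle v,\theta-\theta'\rangle^2p_\theta p_{\theta'}\,\xi(\mathrm d\theta)\xi(\mathrm d\theta')}{2\int p_\theta\,\xi(\mathrm d\theta)}\right].\tag{11}$$
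Divide $[0,n]$ into $2^j$ equal intervals. Consider the processes that are constant on each interval and depend only on the increments of $y$ over earlier intervals. Let $x^{(j)}$ be the conditional expectation of $x$, under $\mathbb W\otimes\mathrm dt$, given the $\sigma$-algebra they generate. Then $\|x_t^{(j)}\|\le1$, and $x^{(j)}\to x$ in $L^2$ by martingale convergence.

Along a subsequence $(S_n,D_n)$ converges almost surely, and with it $J$ and every $p_\theta$. By Scheffé's lemma, the denominator in (11) converges almost surely along a further subsequence. Fatou's lemma shows that the lower limit of the optimal risks of the designs $x^{(j)}$ along this subsequence is at least (11).

For $x^{(j)}$ the increments of $y$ are sufficient. After normalisation they follow the discrete time linear model with standard Gaussian noise and covariates $\sqrt{n2^{-j}}\,x^{(j)}$, whose squared norms sum to at most $n$. The lower bounds in Theorem 1 therefore hold in that model, with $c$ halved. ■
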